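\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asmpt}[thm]{Assumption}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title[HK Parallel Transport in Polynomial Time]{On the Polynomial-Time Computability of Hellinger-Kantorovich Parallel Transport in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

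\begin{document}

\begin{abstract}
Parallel transport in the Hellinger-Kantorovich (HK) space carries the motion and growth of one population over to another. It is defined by a nonlocal PDE, and the existing approximation scheme replaces that PDE by a long chain of elliptic problems in the same number of variables. In this paper, we prove that HK parallel transport is free of the curse of dimensionality. Given a geodesic with Lipschitz velocity and pointwise access to the unnormalized initial density, a randomized algorithm evaluates the transported field to root mean square error $\varepsilon$ in time polynomial in the dimension $d$ and in $1/\varepsilon$. No convexity, isoperimetry or product structure is assumed, so the result covers log-smooth densities from which it is exponentially hard to sample. We also prove that Wasserstein parallel transport along the isometric cone lifts of the same geodesics requires $2^{d/2-3}$ queries at constant accuracy, even with exact samples, as does Wasserstein parallel transport on $\R^d$. The algorithm rests on an operator identity that writes a time-ordered product of $n$ noncommuting steps as an average of ordinary products, with total weight $n^2$.
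\end{abstract}

\maketitle

\section{Introduction}

Populations of cells, and many other objects in data analysis, move and change in size at the same time. The Hellinger-Kantorovich distance describes both effects in one Riemannian geometry on nonnegative measures \citep{liero2016,liero2018,chizat2018,kondratyev2016}. In such a geometry, parallel transport is the canonical way of transferring a change observed in one population to a different one, and it underlies the counterfactual predictions of \citet{saidi2026a}. The intended applications have many coordinates, so it matters whether this operation can be carried out at a cost that is not exponential in the dimension.

The geometric theory is well advanced. The Wasserstein connection was computed by \citet{lott2008}, and parallel transport along regular curves was constructed by \citet{ambrosio2008} and \citet{gigli2012} as a limit of iterated orthogonal projections. The HK connection is due to \citet{clancy2021}; see \citet{sturm2026} for sectional curvature. Our starting point is the work of \citet{saidi2026b}, who lift an HK geodesic isometrically to a Wasserstein geodesic on the metric cone in order to avoid the high-dimensional parallel transport PDE. Under an operator-norm regularity hypothesis, $N$ steps of their scheme have error $O(N^{-1})$. However, every step contains a projection onto the HK tangent space, and at a measure with a density this projection is an elliptic equation in $d$ variables. (Their implementation works with point clouds, where the projection is the identity.) More recently, \citet{saidi2026c} have turned to Sinkhorn geometry as a tractable surrogate for Wasserstein geometry. We know of no bound polynomial in $d$ for unregularized parallel transport outside special families such as Gaussians.

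Standard high-dimensional methods do not supply one. A single diagonally dominant linear system can be solved at one point by random walks \citep{forsythe1950,andoni2019}. Branching and multilevel estimators treat various semilinear evolution equations \citep{henrylabordere2018,hutzenthaler2020}, and Monte Carlo projections are used in low-dimensional fluid simulation \citep{sugimoto2024}. Parallel transport, by contrast, has no smoothing and composes a continuum of noncommuting singular integral operators. If each is estimated by sampling the previous one, the sample sizes multiply.

This paper shows that the problem is nevertheless polynomial, and makes three contributions. First, we prove an algebraic identity that removes the time ordering at polynomial cost (Proposition~\ref{prop:key}). Second, we use it to compute HK parallel transport in time $\Lambda^{c}(2/\varepsilon)^{C_M}$ (Theorem~\ref{thm:main}). Here $c$ is an absolute constant, $M$ is a Lipschitz bound on the velocity of the kind assumed by \citet{saidi2026b}, and $\Lambda$ bounds the dimension and all other regularity constants. Third, we show that on the same inputs cone-Wasserstein parallel transport needs exponentially many queries (Theorem~\ref{thm:lower}). Thus the isometric lift does not preserve computational complexity, and the unbalanced geometry is the easier of the two.

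Section~\ref{sec:setup} describes the geometry and the model of computation. Section~\ref{sec:walks} develops the random walk solver, and Section~\ref{sec:complexity} states the upper and lower bounds. Notation is collected in Appendix~\ref{sec:notation} and the proofs are in Appendix~\ref{sec:proofs}.

\section{Setup and Background}\label{sec:setup}

We work on $\R^d$ with positive densities. Multiplying a curve of measures by a constant does not change its parallel transport, so we take the initial mass to be one.

\subsection{Geodesics and Their Cone Lifts}
The HK tangent space at $\mu$ is the closure of the pairs $(v,\beta)=(\nabla f,f)$, $f\in C_c^\infty$, for the squared norm $\int(|v|^2+4\beta^2)\,d\mu$. We write
\[Df\triangleq(\nabla f,2f)\in\R^{d+1},\]
so that the norm of this tangent is $\|Df\|_{L^2(\mu)}$. Smooth HK geodesics are driven by solutions of
\begin{equation}\label{eq:HJ}
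\partial_t\varphi_t+\tfrac12|\nabla\varphi_t|^2+2\varphi_t^2=0.
\end{equation}

\begin{asmpt}[Admissible class]\label{asmpt}
Let $M\ge1$ and $\Lambda\ge\max\{d,2\}$. The class $\mathcal C(M,\Lambda)$ consists of the smooth functions $V,\psi$ on $\R^d$ and $\varphi$ on $[0,1]\times\R^d$ with the following properties.
\begin{enumerate}[label=\textbf{(A.\arabic*)},leftmargin=*]
\item The potential $\varphi$ solves \eqref{eq:HJ}, we have $|\varphi_t|,|\nabla\varphi_t|,|\nabla^2\varphi_t|\le M$, and $\nabla^2\varphi_t$ is $\Lambda$-Lipschitz.
\item The measure $\mu=e^{-V}dx$ has mass one, $|\nabla V(x)|\le\Lambda(1+|x|)$, and $\int|x|^2d\mu\le\Lambda^2$.
\item We have $|\psi|,|\nabla\psi|,|\nabla^2\psi|\le\Lambda$ and $\|D\psi\|_{L^2(\mu)}\le1$.
\end{enumerate}
\end{asmpt}

Matrices are measured in operator norm. Condition (A.2) holds whenever $|\nabla^2V|$, $|\nabla V(0)|$ and the root second moment are at most $\Lambda$. The tangent to be transported is $(\nabla\psi,\psi)$.

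Define $\dot X_t=\nabla\varphi_t(X_t)$ and $\dot r_t=2\varphi_t(X_t)r_t$, with $X_0(x)=x$ and $r_0(x)=1$. The geodesic and its isometric lift to the cone $\R^d\times(0,\infty)$, with metric $r^2dx^2+dr^2$, are
\[\mu_t=(X_t)_\#(r_t^2\mu),\qquad\lambda_t=(X_t,r_t)_\#\mu,\]
and a tangent $(v,\beta)$ lifts to the field $v+2r\beta\,\partial_r$. By \eqref{eq:HJ}, the function $r^2\varphi_t$ solves the Hamilton-Jacobi equation of the cone. The characteristics are therefore cone geodesics, which gives \citep[Section 3]{saidi2026b}
\begin{equation}\label{eq:char}
r_t^2=(1+2t\varphi_0)^2+t^2|\nabla\varphi_0|^2,\qquad
X_t=x+\operatorname{atan2}\bigl(t|\nabla\varphi_0|,1+2t\varphi_0\bigr)\frac{\nabla\varphi_0}{|\nabla\varphi_0|},
\end{equation}
with $X_t=x$ where $\nabla\varphi_0=0$. We compare three problems.
\begin{itemize}
\item[(HK)] Transport $(\nabla\psi,\psi)$ along $\mu_t$ in the HK space.
\item[(C)] Transport the lift of $(\nabla\psi,\psi)$ along $\lambda_t$ in the Wasserstein space of the cone.
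\item[(W)] Delete the term $2\varphi_t^2$ from \eqref{eq:HJ}, so that $X_t=x+t\nabla\varphi_0$, and transport $\nabla\psi$ along $(X_t)_\#\mu$ in the Wasserstein space of $\R^d$.
\end{itemize}

\subsection{Parallel Transport in Lagrangian Coordinates}
We record a field along $\lambda_t$ by its components $U_t(x)\in\R^{d+1}$ at $(X_t(x),r_t(x))$ in the orthonormal frame $(r^{-1}\partial_1,\dots,r^{-1}\partial_d,\partial_r)$. An HK tangent is recorded through its lift, $U_t=r_t\,(v_t,2\beta_t)\circ X_t$. In both cases the tangent norm is $\|U_t\|_{L^2(\mu)}$. Set
\[
H_t=\begin{pmatrix}\nabla^2\varphi_t+2\varphi_tI&\nabla\varphi_t\\ \nabla\varphi_t^\top&2\varphi_t\end{pmatrix}\circ X_t,\qquad
\Omega_t=\begin{pmatrix}0&-\nabla\varphi_t\\ \nabla\varphi_t^\top&0\end{pmatrix}\circ X_t,\qquad
J_t=\begin{pmatrix}r_t\nabla X_t&0\\ \nabla r_t^\top&r_t\end{pmatrix}.
\]
The cone covariant derivative along a characteristic is $\dot U_t-\Omega_tU_t$. For $v_t=\nabla\beta_t$, the same expression records the HK total derivative
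\[\bigl(\partial_tv_t+\nabla v_t\nabla\varphi_t+2\varphi_tv_t+2\beta_t\nabla\varphi_t,\ \ \partial_t\beta_t+\tfrac12\nabla\beta_t\cdot\nabla\varphi_t+2\varphi_t\beta_t\bigr)\]
\citep[Section 4 and Appendix B]{saidi2026b}. For (W) we use $U_t=v_t\circ X_t$, $H_t=\nabla^2\varphi_t\circ X_t$, $\Omega_t=0$ and $J_t=\nabla X_t$. As in \citet{gigli2012}, a tangent field is \emph{parallel} if $U_t$ is absolutely continuous in $L^2(\mu)$ and $\dot U_t-\Omega_tU_t$ is orthogonal to the tangent space for a.e.\ $t$.

Let $\mathcal G$ be the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\mu)$. The tangent spaces at time zero are
\[\mathcal T=\{Df:f\in H^1(\mu)\}\ \text{ for (HK)},\qquad\mathcal T=\mathcal G\oplus L^2(\mu)\ \text{ for (C)},\qquad\mathcal T=\mathcal G\ \text{ for (W)}.\]

\begin{lemma}[Lagrangian form]\label{lem:lagr}
Let $P$ be the orthogonal projection onto $\mathcal T$ and let $a_t=J_t^{-1}J_t^{-\top}$. In each problem the parallel field exists, is unique, and equals $J_t^{-\top}\xi_t$, where $\xi_t\in\mathcal T$ solves
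\begin{equation}\label{eq:xi}
P(2a_t\dot\xi_t+\dot a_t\xi_t)=0,\qquad\xi_0=U_0.
\end{equation}
Moreover $|J_t^{\pm1}|\le e^{5M}$, and $\dot a_t=-2J_t^{-1}H_tJ_t^{-\top}$ is $C_M\Lambda$-Lipschitz in $x$.
\end{lemma}

\begin{proof}
The matrix $J_t$ is the differential at $s=1$ of the diffeomorphism $(x,s)\mapsto(X_t(x),sr_t(x))$, or of $X_t$ for (W). Composition with this map preserves the class of test functions, and also the class of functions $s^2f(x)$. By the chain rule, the tangent space at time $t$ is $J_t^{-\top}\mathcal T$. Differentiating the characteristic equations gives $\dot J_t=(H_t+\Omega_t)J_t$. This yields the formula for $\dot a_t$ and, by Gr\"onwall's inequality, the two bounds. If $U_t=J_t^{-\top}\xi_t$, then $\dot U_t-\Omega_tU_t=J_t^{-\top}\dot\xi_t-H_tU_t$. Pairing this with $J_t^{-\top}\mathcal T$ gives \eqref{eq:xi}. Since $Pa_tP$ is uniformly invertible on $\mathcal T$, this is a linear ODE with bounded, strongly continuous coefficients.
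\end{proof}

\subsection{The Model of Computation}
An algorithm receives a point $x$ and returns a random vector $\widehat U(x)$. It may query $V$ (up to an unknown additive constant), $\psi$, $\varphi_0$, $\nabla\varphi_0$ and $\nabla^2\varphi_0$ at points of its choice. Its \emph{cost} is the worst-case number of queries, real arithmetic operations, elementary function evaluations, and uniform or Gaussian random numbers. It has \emph{error at most $\varepsilon$} if
\[\int\E|\widehat U(x)-U_1(x)|^2\,d\mu(x)\le\varepsilon^2.\]
The left side is the mean square error in the Riemannian norm at the endpoint of the geodesic. By \eqref{eq:char}, the matrices $J_t(x)$, $a_t(x)$ and $\dot a_t(x)$ can be evaluated at cost $O(d^3)$.

\section{Parallel Transport via Random Walks}\label{sec:walks}

For a symmetric $(d+1)\times(d+1)$ matrix field $b$, let $\cE[b](f,g)=\int\langle bDf,Dg\rangle\,d\mu$, and let $A[b]=D^*bD$ be the associated operator on $L^2(\mu)$. For (HK) we have $\xi_t=Df_t$, and \eqref{eq:xi} becomes
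\begin{equation}\label{eq:main}
2\cE[a_t](\dot f_t,g)+\cE[\dot a_t](f_t,g)=0\quad\text{for all }g\in H^1(\mu),\qquad f_0=\psi.
\end{equation}
In this section we solve \eqref{eq:main} for a general path of coefficients.

\subsection{Simulable Operators}
\begin{defn}
An operator $S$ on $L^2(\mu)$ is \emph{simulable} if we have a procedure that maps each $x$ to a random pair $(w,y)\in\R\times\R^d$ such that, for all $f\in L^2(\mu)$,
\[\E_x[wf(y)]=Sf(x)\quad\text{a.e.},\qquad\int\E_x|wf(y)|^2\,d\mu(x)\le\|f\|^2.\]
\end{defn}

Convex combinations of simulable operators are simulable. So are products: one runs the procedures in succession and multiplies the weights, and the costs add. The next result replaces $A[b]$ by the generator of a weighted random walk. Its proof compares a nonlocal energy with a local one by smoothing, as in the theory of graph Laplacians \citep{burago2014}. What matters for us is that $C_0$ does not depend on $d$.

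\begin{prop}[Discretization]\label{prop:disc}
Let $\mu=e^{-V}dx$, where $V$ is bounded and $\Lambda$-Lipschitz and $\Lambda\ge\max\{d,2\}$. Let $\mathcal B$ be the set of $\Lambda$-Lipschitz symmetric matrix fields with $\frac12\le b\le\frac32$. There are absolute constants $\delta_0>0$ and $C_0\ge1$ such that, whenever $\delta\triangleq\Lambda^2h^{1/5}\le\delta_0$, there are self-adjoint operators $A_h[b]$, $b\in\mathcal B$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $2\le A_h[b]\le8/h$, and $K[b]\triangleq1-\frac h8A_h[b]$ is simulable with $O(d^3)$ operations and two evaluations each of $V$ and $b$.
\item $A_h[b']\le C_0A_h[b]$ for all $b,b'\in\mathcal B$.
\item $\|A_h[b]^{-1/2}(A_h[b]-A[b])f\|\le C_0\sqrt\delta\,\|A[b]f\|$ for all $f\in H^2$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{sec:proof-disc}. The lower bound in (i) comes from the reaction term of the HK metric. It allows the walk to be stopped after polynomially many steps, whether or not it has mixed.

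\subsection{Removing the Time Ordering}
After discretization, \eqref{eq:main} takes the form $2(1-K_t)\dot f_t=\dot K_tf_t$. The derivative $g_t=\dot f_t$ then solves
\begin{equation}\label{eq:volterra}
g_t=(\mathbf Kg)_t+\tfrac12\dot K_tf_0,\qquad(\mathbf Kg)_t\triangleq K_tg_t+\tfrac12\dot K_t\int_0^tg_s\,ds.
\end{equation}
We therefore need powers $\mathbf K^n$ with $n$ at least of order $1/h$. Expanding such a power directly and taking absolute values gives coefficients of total size $\sum_k\binom nk2^{-k}/k!$, which is superpolynomial. The following identity captures the cancellation between the terms, without any commutativity assumption.

\begin{prop}[Polynomial-weight representation]\label{prop:key}
Let $(B_u)_{u\in[0,1]}$ be a strongly continuous family of bounded operators on a complex Hilbert space, and let $K_t=K_0+\frac1{50}\int_0^tB_u\,du$ with $K_0$ bounded. For every $n\ge1$,
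\[(\mathbf K^ng)_t=K_t^ng_t+\int_0^tY^{(n)}_{ts}g_s\,ds,\qquad
Y^{(n)}_{ts}=n^2\,\E\Bigl[\zeta_0\prod_{i=1}^n(K_t+\zeta_iB_{u_i})\Bigr],\]
where the $\zeta_i$ are random complex numbers of modulus at most one and the $u_i\in[0,1]$ are random times. Their joint law depends only on $(n,t,s)$ and can be sampled at cost $O(n^3)$.
\end{prop}

We prove this in Appendix~\ref{sec:proof-key} by repeated halving of the product. The use of random phases in a dyadic decomposition is modeled on the logarithmic bound for triangular truncation \citep{kwapien1970}. Applied around a fixed base operator, it loses a factor $\log n$ for each order of perturbation, which is still too much. We avoid this loss by moving the base operator with $t$ and letting the radius of convergence shrink with $t-s$.

\subsection{The General Solver}
\begin{thm}\label{thm:general}
Let $m\ge2$ and $\Lambda\ge\max\{d,2\}$, and let $V,\psi$ satisfy (A.2) and (A.3). Let $a_t(x)$ be a smooth symmetric matrix field with $a_0=I$, $m^{-1}\le a_t\le m$ and $|\dot a_t|\le m$, and suppose that $\dot a_t$ is $\Lambda$-Lipschitz in $x$. For every $\varepsilon\in(0,1)$, there is an algorithm that queries $V,\psi,a_t,\dot a_t$, has cost at most $\Lambda^c(2/\varepsilon)^{C_m}$, and returns $\widehat\xi(x)$ with
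\[\int\E|\widehat\xi-Df_1|^2\,d\mu\le\varepsilon^2,\]
where $f_t$ solves \eqref{eq:main}. The constant $c$ is absolute.
\end{thm}

Algorithm~\ref{alg} outlines the procedure; the parameters and the proof are in Appendix~\ref{sec:proof-general}. The continuation in line 2 follows the interpolation method of \citet{barvinok2016}. Each sample is a single random walk, and no estimator is nested inside another.

\begin{algorithm}[h]
\caption{Evaluation of $Df_1(x)$}\label{alg}
\begin{algorithmic}[1]
\Require A point $x$, an accuracy $\varepsilon$, and oracles for $V,\psi,a_t,\dot a_t$.
\State Truncate $V$ and $\psi$ outside a ball of polynomial radius.
\State Express $f_1$, up to a small error, as a combination of the solutions for $I+z(a_t-I)$ with $z$ small.
\For{each of these $z$ and each point $x,x+\eta e_1,\dots,x+\eta e_d$}
\State Draw a term of the Neumann series for \eqref{eq:volterra}, and draw $(\zeta_i,u_i)$ from Proposition~\ref{prop:key}.
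\State Replace the complex product by a simulable one, drawn from an interpolation formula.
\State Run its walk from the given point and record the weighted value of the initial datum.
\State Repeat lines 4--6 and average.
\EndFor
\State \Return the combination from line 2, with difference quotients in place of the gradient.
\end{algorithmic}
\end{algorithm}

\section{The Complexity of Parallel Transport}\label{sec:complexity}

\subsection{Hellinger-Kantorovich Parallel Transport}
We can now state the main result.

\begin{thm}[No curse of dimensionality]\label{thm:main}
There is an absolute constant $c$, and for each $M$ a constant $C_M$, such that for all $d$, $\Lambda$ and $\varepsilon\in(0,1)$, problem (HK) can be solved on $\mathcal C(M,\Lambda)$ with error at most $\varepsilon$ at cost at most
\[\Lambda^{c}\,(2/\varepsilon)^{C_M}.\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lagr}, Theorem~\ref{thm:general} applies with $m$ depending only on $M$ and with $C_M\Lambda$ in place of $\Lambda$. Run it with accuracy $e^{-5M}\varepsilon$ and return $J_1^{-\top}\widehat\xi$.
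\end{proof}

Sampling from a log-smooth density with polynomially bounded second moment takes exponentially many queries in the worst case \citep{he2025}. The algorithm needs neither samples nor normalizing constants.

\begin{rmk}[General curves]
The geodesic equation was used only to evaluate $J_t$ and $\dot J_t$ through \eqref{eq:char}. Given an oracle for these matrices, the theorem holds along any curve whose potentials satisfy the bounds in (A.1).
\end{rmk}

\subsection{Wasserstein Parallel Transport}
The other two problems behave very differently.

\begin{thm}[Exponential lower bound]\label{thm:lower}
There are absolute constants $\varepsilon_0>0$ and $d_0$ such that, for $d\ge d_0$, every algorithm that solves (C) on $\mathcal C(1,d^5)$ with error at most $\varepsilon_0$ makes at least $2^{d/2-3}$ queries. The same holds for (W). Both bounds remain true if $\varphi$ and $\psi$ are known in advance, $|\nabla^2V|\le d^5$, and each query may return either all derivatives of $V$ at a point or an exact independent sample from $\mu$.
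\end{thm}

The proof, in Appendix~\ref{sec:proof-lower}, concentrates $\mu$ near a closed curve of exponential length, which may or may not be cut at a hidden place. A field circulating along the curve is nearly a gradient when the curve is cut, and is far from every gradient otherwise. The cut therefore changes Wasserstein parallel transport on a set of substantial measure, although it is exponentially hard to find. The theorem does not apply to the scheme of \citet{saidi2026b}, whose projections are HK projections. It shows that there is no efficient general-purpose cone-Wasserstein solver to which the HK problem could be handed.

A Poincar\'e inequality removes this obstruction. In that case the reduction runs from the Wasserstein problem to the unbalanced one.

\begin{corollary}\label{cor:poincare}
Problem (W) can be solved with error at most $\varepsilon$ at cost $\Lambda^c(2/\varepsilon)^{C_M}$ on those members of $\mathcal C(M,\Lambda)$ for which $\operatorname{Var}_\mu(f)\le\Lambda^2\int|\nabla f|^2d\mu$ for all $f\in H^1(\mu)$.
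\end{corollary}

The proof is in Appendix~\ref{sec:proof-poincare}.

\section{Conclusion}

We have shown that HK parallel transport along Lipschitz geodesics can be evaluated in polynomial time, whereas Wasserstein parallel transport along their isometric lifts cannot. The result has three limitations. The exponents in our proof are large, so it establishes tractability without giving a practical method. The geodesic is specified by its initial potential, and we do not address finding that potential from two endpoint measures. Finally, the density is accessed through an oracle, and estimation from samples alone is a separate question. It would be interesting to know whether the exponent of $1/\varepsilon$ can be made independent of $M$.

\appendix

\section{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the corresponding operator norm. Inside an $L^2$ norm, matrices carry the Frobenius norm. The space $H^1(\mu)$ is the completion of $C_c^\infty$ under $\|Df\|$; by truncation, it contains every locally $H^1$ function with $\|Df\|<\infty$. A quadratic form is written with one argument, and $[z^p]$ extracts the coefficient of $z^p$. The constants $c,C$ and those implied by $O(\cdot)$ are absolute, while $C_m$ and $C_M$ depend only on their subscripts. All may change from line to line.

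\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:disc}}\label{sec:proof-disc}
Completing the square gives
\[\langle bDf,Df\rangle=|\sigma^{1/2}(\nabla f+vf)|^2+\kappa f^2,\]
where $\sigma$ is the upper left $d\times d$ block of $b$ and $\kappa/4$ is its Schur complement. The fields $\sigma,v,\kappa$ are $C\Lambda$-Lipschitz, with $\frac12\le\sigma\le\frac32$, $|v|\le2$ and $2\le\kappa\le6$.

Let $\rho=e^{-V}$ and $\ell=h^{2/5}$, and let $\cN_x$ be the centered Gaussian density with covariance $h\sigma(x)$. For $\delta_0$ small,
\begin{equation}\label{eq:slow}
\frac{\rho(x)\cN_x(z)}{\rho(y)\cN_y(z)}=1+O(\delta)\quad\text{if }|x-y|,|z|\le\ell,\qquad
\int_{|z|>\ell/2}\Bigl(1+\frac{|z|^2}h\Bigr)\cN_x(z)\,dz\le Ch^2.
\end{equation}
Indeed, the logarithm of the ratio is $O(\Lambda\ell(d+\ell^2/h))$. The tail bound follows from $\int e^{|z|^2/6h}\cN_x\le2^{d/2}$ and $\ell^2/h=h^{-1/5}\ge d/\delta_0$. We will also use $\Lambda\ell^2/\sqrt h\le\delta$.

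With $\gamma=v(y)\cdot z$, let $A_h[b]$ be the operator of the quadratic form
\begin{gather*}
\cE_h[b](f)=\frac1h\iint_{|z|\le\ell}G(y,z)^2\,\cN_y(z)\rho(y)\,dz\,dy+\int\kappa f^2d\mu,\\
G(y,z)=e^{\gamma/2}f(y+z/2)-e^{-\gamma/2}f(y-z/2).
\end{gather*}
Clearly $\cE_h[b](f)\ge2\|f\|^2$.

\medskip\noindent\textbf{Simulation.} Put $y=x+z/2$ and $q(x,z)=\frac14e^{-\gamma}\cN_y(z)\mathbf 1_{|z|\le\ell}\,\rho(y)/\rho(x)$. By \eqref{eq:slow}, $q(x,z)\le\frac13\cN_x(z)$. The substitution $(x,z)\mapsto(x+z,-z)$ fixes $y$ and changes the sign of $\gamma$. It gives
\begin{gather}
K[b]f(x)=\Bigl(1-\frac{h\kappa(x)}8\Bigr)f(x)+\int q(x,z)\bigl(e^\gamma f(x+z)-f(x)\bigr)dz,\notag\\
\iint q\,e^{2\gamma}f(x+z)^2\,dz\,d\mu(x)=\iint q\,f(x)^2\,dz\,d\mu(x).\label{eq:second}
\end{gather}
Draw $z\sim\cN_x$. Return $(e^\gamma,x+z)$ with probability $q(x,z)/\cN_x(z)$, return $(0,x)$ with probability $h\kappa(x)/8$, and return $(1,x)$ otherwise. This procedure is unbiased for $K[b]$, and \eqref{eq:second} gives the second moment bound. Bounding $G^2$ by twice the sum of the squares of its two terms, we also get
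\[\tfrac h8\cE_h[b](f)\le2\iint qf(x)^2\,dz\,d\mu+h\|f\|^2\le\|f\|^2.\]
This proves (i).

\medskip\noindent\textbf{Upper bound for the energy.} For smooth $f$,
\[G(y,z)=\int_{-1/2}^{1/2}e^{s\gamma}\,z\cdot\bigl(\nabla f(y+sz)+v(y)f(y+sz)\bigr)\,ds.\]
Apply Jensen's inequality and substitute $x=y+sz$. Replacing $v(y)$ by $v(x)$ changes the integrand by $O(\Lambda\ell^2)|f(x)|$, and by \eqref{eq:slow} the weight can be moved from $y$ to $x$. Since $\int zz^\top\cN_x=h\sigma(x)$, we obtain
\begin{equation}\label{eq:U}
\cE_h[b](f)\le(1+C\delta)\,\cE[b](f),\qquad f\in H^1.
\end{equation}

\medskip\noindent\textbf{Lower bound for the energy.} We claim that for every $f\in L^2$ there is $g\in H^1$ with
\begin{equation}\label{eq:L}
\cE[b](g)\le(1+C\delta)\,\cE_h[b](f),\qquad\|f-g\|^2\le Ch\,\cE_h[b](f).
\end{equation}
Let $\|\cdot\|_*$ be the norm of $L^2(\cN_x(z)\,dz\,d\mu(x))$, and set
\[\Delta(x,z)=(f(x+z)-f(x))\mathbf 1_{|z|\le\ell},\qquad T(x,z)=\Delta(x,z)+(v(x)\cdot z)f(x).\]
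For $|z|\le\ell$ we have $G(x+z/2,z)=e^{\gamma/2}\bigl(T+O(\Lambda\ell^2)f(x)\bigr)$. Both parts of \eqref{eq:slow} then give
\begin{equation}\label{eq:T}
h^{-1}\|T\|_*^2+\int\kappa f^2d\mu\le(1+C\delta)\cE_h[b](f),\qquad\text{and so}\qquad\|\Delta\|_*^2\le Ch\,\cE_h[b](f).
\end{equation}
Let $\vartheta(z)=\min\{1,(2-2|z|/\ell)_+\}$, $Z_x=\int\vartheta\cN_x=1+O(h^2)$ and $\omega_x=\vartheta\cN_x/Z_x$. Define $g(x)=\int\omega_x(z)f(x+z)\,dz$. Then $\|f-g\|\le2\|\Delta\|_*$, which is the second half of \eqref{eq:L}. Next,
\begin{gather*}
(\nabla_x-\nabla_z)\omega_x=\bigl(h^{-1}\sigma^{-1}z+e_x(z)\bigr)\cN_x,\\
e_x=\Bigl(\frac\vartheta{Z_x}-1\Bigr)\frac{\sigma^{-1}z}h-\frac{\nabla\vartheta}{Z_x}+\frac\vartheta{Z_x}\nabla_x\log\frac{\cN_x}{Z_x}.
\end{gather*}
The tail bound controls the first two terms of $e_x$, and $|\nabla_x\log\cN_x|\le C\Lambda(d+|z|^2/h)$. Hence $\int|e_x|^2\cN_x\le C\Lambda^4$. The function $(\nabla_x-\nabla_z)\omega_x$ has integral zero and is supported in $|z|\le\ell$, so
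\[\nabla g+vf=\frac1h\int\sigma^{-1}z\,T\,\cN_x\,dz+\int e_x\,\Delta\,\cN_x\,dz.\]
The coordinates of $(h\sigma)^{-1/2}z$ are orthonormal in $L^2(\cN_x)$. Bessel's inequality therefore yields
\[\|\sigma^{1/2}(\nabla g+vf)\|\le h^{-1/2}\|T\|_*+C\Lambda^2\|\Delta\|_*,\]
with no dimensional factor in the first term. Together with \eqref{eq:T}, the bound on $\|f-g\|$ and $\Lambda^2\sqrt h\le\delta$, this proves \eqref{eq:L}.

\medskip\noindent\textbf{Proof of (ii) and (iii).} With $g$ as in \eqref{eq:L}, part (i) gives
\[\cE_h[b'](f)^{1/2}\le\cE_h[b'](g)^{1/2}+(8/h)^{1/2}\|f-g\|\le C\,\cE_h[b](f)^{1/2},\]
where we used \eqref{eq:U} and $\cE[b']\le3\cE[b]$. This is (ii).

For (iii), drop $b$ from the notation, let $u\in H^2$ and put $F=Au$, so that $\cE(u)\le\|F\|^2/2$. For every $f\in L^2$, \eqref{eq:L} gives
\[\langle F,f\rangle=\cE(u,g)+\langle F,f-g\rangle\le\bigl(\cE(u)^{1/2}+C\delta\|F\|\bigr)\cE_h(f)^{1/2}.\]
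Thus $\langle F,A_h^{-1}F\rangle\le\cE(u)+C\delta\|F\|^2$. By \eqref{eq:U},
\[\|A_h^{-1/2}(A_hu-F)\|^2=\cE_h(u)-2\cE(u)+\langle F,A_h^{-1}F\rangle\le C\delta\|F\|^2.\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:proof-key}
Composing Volterra operators gives the stated form of $\mathbf K^n$, with $Y^{(1)}_{ts}=B_t/100$ and
\begin{equation}\label{eq:rec}
Y^{(n+n')}_{ts}=\Bigl(Y^{(n)}_{ts}K_t^{n'}+K_t^nY^{(n')}_{ts}\Bigr)+Y^{(n)}_{ts}\bigl(K_s^{n'}-K_t^{n'}\bigr)+\int_s^tY^{(n)}_{tu}Y^{(n')}_{us}\,du.
\end{equation}
A \emph{schedule} is a list $(\zeta_i,u_i)_{i\le n}$ with $|\zeta_i|\le1$ and $u_i\in[0,1]$. For $p\ge1$, let $\cA(n,t,p)$ be the set of operators
\[\E\,[z^p]\,\Pi(z),\qquad\Pi(z)=\prod_{i=1}^n(K_t+z\zeta_iB_{u_i}),\]
obtained from random schedules. This set is closed under mixtures, contains $0$, and equals $\{0\}$ for $p>n$. A scalar of modulus at most one can be absorbed by multiplying every $\zeta_i$ by a $p$th root of it. Since $\Pi$ is affine in each factor, we may also replace each $\zeta_iB_{u_i}$ by an average of operators of that form: it suffices to sample these averages independently for different $i$.

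\medskip\noindent\textbf{Four rules.} For $u\le t$ and $\sigma=(t-u)/50$, we claim that
\begin{align}
\cA(n,t,p)\,\cA(n',t,q)&\subset\cA(n+n',t,p+q),\tag{R1}\\
\cA(n,t,p)K_t^{n'}+K_t^n\cA(n',t,p)&\subset\cA(n+n',t,p),\tag{R2}\\
K_u^n-K_t^n&\in\sum_{q\ge1}\sigma^q\cA(n,t,q),\tag{R3}\\
\cA(n,u,p)&\subset\sum_{q\ge0}\frac{(e(p+q)\sigma)^q}{q!}\,\cA(n,t,p+q).\tag{R4}
\end{align}
Let $\Pi,\Pi'$ come from independent schedules. If $\omega$ is uniform on the unit circle, then
\[[z^p]\Pi\cdot[z^q]\Pi'=\E_\omega\,\bar\omega^q\,[z^{p+q}]\,\Pi(z)\Pi'(\omega z),\]
which proves (R1). If $\omega$ is instead a uniform $p$th root of unity, then in $\E_\omega[z^p]\Pi(z)\Pi'(\omega z)$ only the degrees $0$ and $p$ of $\Pi'$ survive. This proves (R2). This rule is the source of the saving, since two terms are represented with the weight of one.

Next, $K_u=K_t+\sigma\bar B$, where $\bar B$ is an average of operators $-B_{u'}$. Expanding the $n$th power gives (R3). For (R4), let $\Pi(z,y)=\prod_i(K_t+z\zeta_iB_{u_i}+y\bar B)$, so that
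\[[z^p]\prod_i(K_u+z\zeta_iB_{u_i})=\sum_{q\ge0}\sigma^q\,[z^py^q]\,\Pi.\]
The term $q=0$ lies in $\cA(n,t,p)$. For $q\ge1$, put $\nu=p/(p+q)$ and take $\omega$ uniform on the circle. Then
\[[z^py^q]\,\Pi=\nu^{-p}(1-\nu)^{-q}\,\E_\omega\,\bar\omega^q\,[z^{p+q}]\,\Pi\bigl(\nu z,(1-\nu)\omega z\bigr).\]
The expectation lies in $\cA(n,t,p+q)$. Since $\nu^{-p}\le e^q$ and $(1-\nu)^{-q}\le(p+q)^q/q!$, (R4) follows.

\medskip\noindent\textbf{The induction.} For $\tau\in[0,1]$, define the majorant
\[w_j(\tau,p)=\frac{e^{j\tau}\,e^{(\tau-1)p}}{14\,p^2}.\]
The factor $p^{-2}$ is the classical device that makes a majorant stable under convolution. From $p/(p-q)\le q+1\le2^q$ and $\sum_{0<q<p}q^{-2}(p-q)^{-2}\le7p^{-2}$, we get
\begin{equation}\label{eq:maj}
w_j(\tau,p-q)\le(4e)^qw_j(\tau,p)\quad(0\le q<p),\qquad
\sum_{0<q<p}w_j(\tau,q)w_j(\tau,p-q)\le\tfrac12e^{j\tau}w_j(\tau,p).
\end{equation}
We claim that
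\begin{equation}\label{eq:claim}
Y^{(n)}_{ts}\in\sum_{p\ge1}w_j(t-s,p)\,\cA(n,t,p)\qquad\text{whenever }n\le2^j.
\end{equation}
For $n=1$ this holds because $1/100\le1/(14e)$. Assume it for $j$, take $n,n'\le2^j$, and put $\tau=t-s$. We bound the weight of $\cA(n+n',t,p)$ in each of the three terms of \eqref{eq:rec}.

By (R2), the first term has weight $w_j(\tau,p)$. By (R3), (R1) and \eqref{eq:maj}, the second has weight at most
\[w_j(\tau,p)\sum_{q\ge1}(4e\tau/50)^q\le\tfrac\tau2\,w_j(\tau,p).\]
In the third term, we first move the base point of $Y^{(n')}_{us}$ from $u$ to $t$. By (R4), \eqref{eq:maj} and $4e^2<50$, its weight in degree $p$ becomes at most
\[\sum_{0\le q<p}w_j(u-s,p-q)\frac{(ep(t-u)/50)^q}{q!}\le w_j(u-s,p)\,e^{p(t-u)}=e^{-j(t-u)}w_j(\tau,p).\]
The weight of $Y^{(n)}_{tu}$ in degree $p$ is $w_j(t-u,p)\le e^{-j(u-s)}w_j(\tau,p)$. By (R1) and \eqref{eq:maj}, their product has weight at most $\frac12w_j(\tau,p)$, and integration over $u$ contributes a factor $\tau$.

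The three weights add up to at most $(1+\tau)w_j(\tau,p)\le w_{j+1}(\tau,p)$. This proves \eqref{eq:claim}.

\medskip\noindent\textbf{The sampler.} For $j=\lceil\log_2n\rceil$ we have $\sum_pw_j(\tau,p)\le e^j\pi^2/84\le n^2$. Draw $p\le n$ with probability $w_j(\tau,p)/n^2$, and set $\zeta_0=0$ with the remaining probability. Draw a schedule for the degree $p$ term of \eqref{eq:claim}, and use $[z^p]\Pi=\E_\omega\bar\omega^p\Pi(\omega)$ with $\omega$ uniform on the circle. This gives the stated formula.

The induction is itself the procedure for drawing the schedule. Split the length into two nearly equal parts and draw $u$ uniformly from $[s,t]$. Select one of the $O(n^2)$ summands above with probability equal to its weight divided by $w_{j+1}(\tau,p)$, or select the zero schedule with the remaining probability. Then make at most two recursive calls and combine their outputs by the four rules. The recursion has at most $2n$ nodes, each of cost $O(n^2)$, and it never refers to the operators.\qed

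\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}
We use two elementary facts. First, if $|2\cE[a_t](\dot e_t,g)+\cE[\dot a_t](e_t,g)|\le\eta\|Dg\|$ for all $g$ and $t$, we say that $e_t$ has \emph{residual} $\eta$. Taking $g=e_t$ gives the derivative of $\cE[a_t](e_t)$, so
\begin{equation}\label{eq:stab}
\|De_t\|\le C_m(\|De_0\|+\eta).
\end{equation}
Second, the Lagrange basis polynomials $L_0,\dots,L_k$ for $k+1$ equally spaced nodes in $[0,s_0]$ satisfy
\begin{equation}\label{eq:lagrange}
\sum_{i=0}^k|L_i(z)|\le\sum_{i=0}^k\frac{k^k(1+|z|/s_0)^k}{i!\,(k-i)!}\le\bigl(2e(1+|z|/s_0)\bigr)^k,\qquad z\in\mathbb C.
\end{equation}
Fix the absolute constants $\varrho=10^{-4}$ and $\theta=\varrho/(200C_0)$.

\medskip\noindent\textbf{Step 1: Localization.} Let $\chi$ be a smooth radial cutoff, equal to one on $|x|\le R$ and to zero on $|x|\ge2R$, with $|\nabla\chi|,|\nabla^2\chi|\le C/R$. Let $V'$ be the composition of $V$ with the projection onto the ball $|x|\le2R$. Let $f'_t$ solve \eqref{eq:main} for the infinite measure $\mu'=e^{-V'}dx$ and the datum $\chi\psi$.

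Since $D(\chi f)=\chi Df+(f\nabla\chi,0)$, for $|b|\le m$ we have
\[|\cE[b](\chi f,g)-\cE[b](f,\chi g)|\le CmR^{-1}\|Df\|\,\|Dg\|,\]
where all integrals can be restricted to the ball $|x|\le2R$, on which $\mu=\mu'$. Also $\|Df_t\|+\|D\dot f_t\|\le C_m$. Hence $\chi f_t$ has residual $C_m/R$ for both measures, and $(1-\chi)f_t$ has residual $C_m/R$ for $\mu$. Markov's inequality gives $\|D((1-\chi)\psi)\|\le C\Lambda^2/R$. Applying \eqref{eq:stab} to $f'_t-\chi f_t$ and to $(1-\chi)f_t$, we find
\[\|Df_1-\mathbf 1_{|x|\le2R}Df_1'\|_{L^2(\mu)}\le C_m\Lambda^2/R.\]
Choose $R=C_m\Lambda^2/\varepsilon$ so that this is at most $\varepsilon/3$. It remains to estimate $Df'_1$ in $L^2(\mu')$.

We drop the primes and replace $\Lambda$ by $C_m\Lambda^3/\varepsilon$. From now on, $V$ is bounded and $\Lambda$-Lipschitz, $\dot a_t/\theta$ is $\Lambda$-Lipschitz, and $f_0\in C_c^\infty$ satisfies $\|Df_0\|\le2$ and $\|\nabla^2f_0\|\le\Lambda$.

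\medskip\noindent\textbf{Step 2: Reduction to a slow path.} Let $F(z)$ be the solution at time one for the coefficients $a_t^z=I+z(a_t-I)$. If $\dist(z,[0,1])<1/(2m^2)$, then $\operatorname{Re}a_t^z\ge1/(2m)$, so $Pa_t^zP$ has an inverse of norm at most $2m$ on $\mathcal T$. By Picard iteration, $F$ is holomorphic on this region with values in complex $H^1$, and $\|DF\|\le C_m$.

With $\alpha=1/(6m^2)$, the function $\phi(s)=-\alpha\log\bigl(1-(1-e^{-1-1/\alpha})s\bigr)$ maps the closed unit disc into that region. It increases on $[0,1]$, with $\phi(0)=0$ and $\phi(s_1)=1$ for some $s_1<1$. Choose $0<s_0<\min\{s_1,1-s_1\}$ with $\phi(s_0)\le\theta/(2m)$, and interpolate $F\circ\phi$ at $k+1$ equally spaced nodes in $[0,s_0]$. By Hermite's contour formula on the unit circle, the error at $s_1$ is at most $C_m(s_1/(1-s_0))^{k+1}$. This is at most $\varepsilon/3$ for some $k\le C_m\log(2/\varepsilon)$. By \eqref{eq:lagrange}, the interpolation coefficients have absolute sum at most $(2/\varepsilon)^{C_m}$.

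At each node, $|\dot a^z_t|\le\theta/2$. It therefore suffices to prove the following: \emph{if $|\dot a_t|\le\theta/2$, then for every $\varepsilon'\in(0,1)$ we can estimate $Df_1$ with error $\varepsilon'$ at cost $(\Lambda/\varepsilon')^c$.} We assume $|\dot a_t|\le\theta/2$ from now on.

\medskip\noindent\textbf{Step 3: Regularity.} Since $V$ is bounded and Lipschitz, $A\triangleq A[I]=4-\Delta+\nabla V\cdot\nabla$ is a bijection from $H^2$ to $L^2$. In unweighted $L^2$, Plancherel's theorem gives $\|\nabla w\|^2=\|\operatorname{div}w\|^2+\frac12\|\nabla w-\nabla w^\top\|^2$ for vector fields $w\in H^1$. Apply this to $e^{-V/2}\nabla f$, and then to $e^{-V/2}$ times the first $d$ components of $bDf$. For $\Lambda$-Lipschitz $b$ with $|b|\le2$, we obtain
\begin{equation}\label{eq:H2}
\|\nabla^2f\|\le\|Af\|+C\Lambda\|Df\|,\qquad\|A[b]f\|\le\sup|b|\,\|Af\|+C_1\Lambda^2\|Df\|,
\end{equation}
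with $C_1$ absolute. We also have $\|DA^{-1}A[b]f\|\le\sup|b|\,\|Df\|$.

Equip $H^2$ with the norm $\|Af\|+4C_1\Lambda^2\|Df\|$. Then $A^{-1}A[b]$ has norm at most $\sup|b|+\frac14$, which is at most $\frac12$ for $b=a_t-I$ and for $b=\dot a_t$. Equation \eqref{eq:main} reads
\[\dot f_t=-\tfrac12\bigl(1+A^{-1}A[a_t-I]\bigr)^{-1}A^{-1}A[\dot a_t]f_t,\]
which is an ODE in $H^2$ whose coefficient has norm at most $\frac12$. The datum has norm at most $C\Lambda^2$. By \eqref{eq:H2},
\begin{equation}\label{eq:reg}
\|\nabla^2f_t\|+\|A[b]f_t\|+\|A[b]\dot f_t\|\le C\Lambda^2\qquad\text{for all }b\in\mathcal B.
\end{equation}

\medskip\noindent\textbf{Step 4: Discretization.} Let $b_t=I+\dot a_t/\theta\in\mathcal B$, so that $a_t=(1-\theta t)I+\theta\int_0^tb_u\,du$. For $h$ as in Proposition~\ref{prop:disc}, set
\[K_t=(1-\theta t)K[I]+\theta\int_0^tK[b_u]\,du,\qquad A_{h,t}=\tfrac8h(1-K_t).\]
The explicit formula for $K[b]$ shows that $K[b_u]$ is strongly continuous in $u$. Each $K_t$ is simulable, and $0\le K_t\le1-h/4$.

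Let $f^h_t$ solve $2A_{h,t}\dot f^h_t+\dot A_{h,t}f^h_t=0$ in $L^2$, with $f^h_0=f_0$. The difference $e_t=f_t-f_t^h$ satisfies $2A_{h,t}\dot e_t+\dot A_{h,t}e_t=R_t$. Here $R_t$ is a combination, of bounded total weight, of terms $(A_h[b]-A[b])f_t$ and $(A_h[b]-A[b])\dot f_t$ with $b\in\mathcal B$. Parts (ii) and (iii) of Proposition~\ref{prop:disc} and \eqref{eq:reg} give $\|A_{h,t}^{-1/2}R_t\|\le C\Lambda^2\sqrt\delta$. Since $\frac d{dt}\langle e_t,A_{h,t}e_t\rangle=\langle R_t,e_t\rangle$ and $A_{h,t}\ge2$,
\begin{equation}\label{eq:bias}
\|f_1-f_1^h\|\le C\Lambda^3h^{1/10}.
\end{equation}
Likewise $\langle f^h_t,A_{h,t}f^h_t\rangle$ is constant. By \eqref{eq:U} we get $\|f^h_t\|\le C$, and hence $\|\dot f_t^h\|\le C/h$.

\medskip\noindent\textbf{Step 5: Simulation.} Put $E_u=(K[b_u]-K[I])/(2C_0)$ and $B_u=\varrho E_u/2$. Then $\dot K_t=B_t/50$, so Proposition~\ref{prop:key} applies. We need two properties of the operators $K_t+yE_u$.

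For $y\in[0,1]$, the operator $K_t+yE_u$ is a convex combination of operators $K[b]$, so it is simulable. For complex $|y|\le1$, we use the bound $\pm E_u\le\frac12(1-K_t)$, which follows from Proposition~\ref{prop:disc}(ii). It gives
\[|\langle g,(K_t+yE_u)f\rangle|\le\|K_t^{1/2}f\|\|K_t^{1/2}g\|+\tfrac12\|(1-K_t)^{1/2}f\|\|(1-K_t)^{1/2}g\|,\]
and the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:contr}
\|K_t+yE_u\|\le\|\tfrac12(1+K_t)\|\le1-h/8.
\end{equation}

Proposition~\ref{prop:key} and \eqref{eq:contr} imply $\|Y^{(n)}_{ts}\|\le n^2(1-h/8)^n$. Let $g^0_t=\frac12\dot K_tf_0$ and $N=\lceil h^{-2}\rceil$. Iterating \eqref{eq:volterra} gives $\dot f^h=\sum_{n<N}\mathbf K^ng^0+\mathbf K^N\dot f^h$, and the last term has norm at most $Ch^{-1}N^2(1-h/8)^N\le Ch$. With $Y^{(0)}=0$, we conclude that in $L^2$
\begin{equation}\label{eq:neumann}
f_1^h=f_0+\sum_{n<N}\int_0^1\Bigl(K_t^ng_t^0+\int_0^tY^{(n)}_{ts}g_s^0\,ds\Bigr)dt+O(h).
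\end{equation}

It remains to remove the complex coefficients from $Y^{(n)}_{ts}$. Let $\omega$ be a primitive cube root of unity. Given a schedule, draw independent labels $l_i\in\{0,1,2\}$ with probabilities $\frac13(1+\operatorname{Re}(\zeta_i\bar\omega^l))$. Then $\E\,\omega^{l_i}=\zeta_i/2$, so
\[\prod_i(K_t+\zeta_iB_{u_i})=\E\,\Phi(\varrho,\varrho\omega,\varrho\omega^2),\qquad\Phi(y_0,y_1,y_2)\triangleq\prod_i(K_t+y_{l_i}E_{u_i}).\]
The polynomial $\Phi$ is simulable on $[0,1]^3$ and, by \eqref{eq:contr}, has norm at most one on the unit polydisc. By Cauchy's estimate, its homogeneous part of degree $p$ has norm at most $\varrho^p$ on the polydisc of radius $\varrho$.

Interpolate $\Phi$ on the grid $\{0,\varrho/k,\dots,\varrho\}^3$. By \eqref{eq:lagrange}, the coefficients at $(\varrho,\varrho\omega,\varrho\omega^2)$ have absolute sum at most $(4e)^{3k}\le1300^k$. The formula is exact in total degree at most $k$, so its error is at most $(1+1300^k)\,2\varrho^{k+1}\le2^{-k}$. Take $k=\lceil\log_2(N^3/h)\rceil$. The resulting error in \eqref{eq:neumann} is $O(h)$.

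Finally, $\dot K_s/\theta$ is a difference of two simulable operators. Sample a term of \eqref{eq:neumann}, the times, the schedule, the labels, a grid point, and one of these two operators. This produces a random scalar $W$ and a random simulable operator $S$, which is a product of at most $N$ factors, such that
\[|W|\le CN^3\,1300^k\le h^{-c},\qquad\|f_1^h-\E[WSf_0]\|\le Ch.\]
One run of $S$ from $x$ gives an unbiased estimate of $\E[WSf_0](x)$ whose second moment has integral at most $h^{-2c}\|f_0\|^2$. Let $\widehat f(x)$ be the real part of the average of $\lceil h^{-2c-2}\rceil$ independent copies. By \eqref{eq:bias},
\[\Bigl(\int\E|\widehat f-f_1|^2d\mu\Bigr)^{1/2}\le C\Lambda^3h^{1/10}.\]
Since $d\le1/h$, the cost is at most an absolute power of $1/h$.

\medskip\noindent\textbf{Step 6: The gradient.} Let $\eta=h^{1/20}$ and suppose $\eta\le1/\Lambda$. Translations by at most $\eta$ then have norm at most $2$ on $L^2(\mu)$. Estimate $\partial_if_1(x)$ by $(\widehat f(x+\eta e_i)-\widehat f(x))/\eta$. By Taylor's formula and \eqref{eq:reg}, the resulting estimate of $Df_1$ has error at most
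\[C\sqrt d\,\bigl(\eta\Lambda^2+\Lambda^3h^{1/10}/\eta\bigr)\le C\Lambda^4h^{1/20}.\]
Take $h=(\varepsilon'/C\Lambda^4)^{20}$ with $C$ large, which also ensures $\eta\le1/\Lambda$ and $\delta\le\delta_0$. This proves the statement left open in Step 2.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}
Throughout, $o(1)$ refers to $d\to\infty$.

\medskip\noindent\textbf{The measures.} Let $k=\lfloor d/2\rfloor$ and $n=2^{k-1}$. Identify the first $2k$ coordinates with $(z_1,\dots,z_k)\in\mathbb C^k$, where $z_1=x_1+ix_2$. Let $\Gamma\subset\R^d$ be the closed curve
\[\gamma(s)=\bigl(e^{is},e^{is/2},\dots,e^{is/2^{k-1}}\bigr),\qquad s\in\R/2\pi n\mathbb Z.\]
Two distinct points of $\Gamma$ with the same $z_1$ are at distance at least $2$, because the first coordinates in which they differ have the same square. The open unit balls $O_j$ around $p_j=\gamma(2\pi j)$, $1\le j\le n$, are therefore disjoint.

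Let $V_0$ be the convolution of $d^2\dist(\cdot,\Gamma)$ with the centered Gaussian of covariance $d^{-5}I$. Then
\[|V_0-d^2\dist(\cdot,\Gamma)|\le1,\qquad|\nabla V_0|\le d^2,\qquad|\nabla^2V_0|\le d^{9/2}.\]
Fix a smooth $\vartheta\ge0$ that equals one on $[0,\frac12]$ and zero on $[\frac34,\infty)$, and set $V_j=V_0+d^2\vartheta(|x-p_j|)$. For $0\le j\le n$, let $\mu^j$ be the probability measure proportional to $e^{-V_j}$. In instance $j$ the oracle reports $V_j$.

Integrating over a ball of radius $d^{-2}$ around some $p_{j'}$ with $j'\ne j$ shows that $\int e^{-V_j}\ge e^{-Cd\log d}$. Since $\dist(x,\Gamma)\ge|x|-\sqrt d$, we also have $\int(1+|x|^2)e^{-\dist(x,\Gamma)}dx\le e^{Cd\log d}$. So for each fixed $\eta\in(0,1)$ and all large $d$,
\begin{equation}\label{eq:conc}
\int_{\dist(x,\Gamma)>\eta/2}(1+|x|^2)\,d\mu^j\le e^{-\eta d^2/4}\quad(j\ge0),\qquad
\mu^j\bigl(|x-p_j|\le\tfrac12\bigr)\le e^{-d^2/2}\quad(j\ge1).
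\end{equation}

\medskip\noindent\textbf{The geodesic and the tangent.} Fix $\bar\varphi,\psi\in C_c^\infty(\R^2)$ that equal $x_2^2-x_1^2$ and $\frac12x_1x_2$, respectively, on $|z_1|\le2$. Regard them as functions on $\R^d$. On $|z_1|\le2$,
\[w\triangleq\nabla^2\bar\varphi\,\nabla\psi=(-x_2,x_1,0,\dots,0).\]
Let $\bar\varphi_t$ be the short-time smooth solution of \eqref{eq:HJ}, or of its version for (W), with datum $\bar\varphi$. Put $\varphi_t=\alpha\bar\varphi_{\alpha t}$ for a small absolute constant $\alpha>0$. We have $|D\psi|^2\le\frac12$ on $\Gamma$. By \eqref{eq:conc}, all $n+1$ instances belong to $\mathcal C(1,d^5)$ and satisfy $|\nabla^2V_j|\le d^5$ for large $d$.

Let $\bar H=H_0/\alpha$. By Lemma~\ref{lem:lagr}, $a_t=I+O(\alpha)$ and $\dot a_t=-2\alpha\bar H+O(\alpha^2)$, uniformly in $x$ and $d$. Equation \eqref{eq:xi} gives $\xi_1=\xi_0+\alpha P\bar H\xi_0+O(\alpha^2)$ in $L^2(\mu^j)$. Given an algorithm with error at most $\varepsilon_0$, form the statistic
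\[\Xi=\alpha^{-1}\bigl(\xi_0+\alpha\bar H\xi_0-J_1^\top\widehat U\bigr).\]
It is the same function of the input point and the output in every instance. It lies within $C(\alpha+\varepsilon_0/\alpha)$ of $(1-P)\bar H\xi_0$ in root mean square. Choose $\alpha$ and then $\varepsilon_0$ so that this distance is at most $0.1$.

For (W), $\bar H\xi_0=w$. For (C), the spatial part of $\bar H\xi_0$ is $w+2\nabla(\bar\varphi\psi)$, and $\mathcal T$ contains all radial fields. In both cases, therefore, $\|(1-P)\bar H\xi_0\|$ equals the distance $\Delta_j$ from $w$ to $\mathcal G$ in $L^2(\mu^j)$.

\medskip\noindent\textbf{The uncut curve.} The rotations $z_l\mapsto e^{is/2^{l-1}}z_l$ preserve $\Gamma$, and hence $\mu^0$. Their generator $Z$ is thus orthogonal to $\mathcal G$ in $L^2(\mu^0)$. On $\Gamma$ we have $\langle Z,w\rangle=1$ and $|Z|^2\le4/3$. Both fields have absolute Lipschitz constants, and $\int\dist(\cdot,\Gamma)^2d\mu^0=o(1)$ by \eqref{eq:conc}. Therefore $\Delta_0\ge\sqrt3/2-o(1)$.

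\medskip\noindent\textbf{The cut curves.} Fix $j\ge1$ and a small absolute $\eta<1/16$. If $\dist(x,\Gamma)<\eta$, there is $s(x)\in\R/2\pi n\mathbb Z$ with $e^{is(x)}=z_1/|z_1|$ and $|x-\gamma(s(x))|\le4\eta$. It is unique by the separation property of $\Gamma$. Hence $s$ is smooth on this tube, and $\nabla s=w/|z_1|^2=w+O(\eta)$.

Take the representative of $s$ in $[2\pi j,2\pi(j+n))$, which jumps only within distance $4\eta$ of $p_j$. Multiply it by a $C/\eta$-Lipschitz cutoff that vanishes where $\dist(x,\Gamma)\ge\eta$ or $|x-p_j|\le\frac14$, and equals one where $\dist(x,\Gamma)\le\eta/2$ and $|x-p_j|\ge\frac12$. The result is a compactly supported Lipschitz function $F$ with $|\nabla F|\le C2^k/\eta$. Outside the two sets in \eqref{eq:conc}, $\nabla F=w+O(\eta)$. Thus $\Delta_j\le C\eta+o(1)\le0.1$ for small $\eta$ and large $d$, uniformly in $j$.

\medskip\noindent\textbf{Counting queries.} Let $\E_j$ denote expectation over a run on instance $j$, with the input point drawn from $\mu^j$. For large $d$, we have shown that
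\[\E_0|\Xi|^2\ge\tfrac12,\qquad\E_j|\Xi|^2\le\tfrac14\quad(1\le j\le n).\]
Suppose that the algorithm makes at most $Q$ queries. Let $G_j$ be the event that the input point, the queried points and the samples all lie outside $O_j$. Near any such point $V_j=V_0$. Moreover $\mu^j\ge\mu^0$ outside $O_j$, because the normalizing constant of $\mu^j$ is smaller. Hence the law of a run on instance $j$ dominates the law of a run on instance $0$ restricted to $G_j$, and
\[\E_0\bigl[|\Xi|^2\mathbf 1_{G_j}\bigr]\le\tfrac14.\]
The balls are disjoint, so $\sum_j\mathbf 1_{G_j}\ge n-Q-1$. Averaging over $j$ gives $1-(Q+1)/n\le\frac12$. Therefore $Q\ge2^{k-2}-1\ge2^{d/2-3}$ for large $d$.\qed

\subsection{Proof of Corollary~\ref{cor:poincare}}\label{sec:proof-poincare}
The Poincar\'e inequality gives $\mathcal G=\{\nabla f:f\in H^1(\mu)\}$. The solution of \eqref{eq:xi} is therefore $\nabla f_t$, where we may take $f_0=\psi$ and $\int\dot f_t\,d\mu=0$. Then $\|\dot f_t\|\le\Lambda\|\nabla\dot f_t\|\le C_M\Lambda$.

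For $\eta\le1/(2\Lambda)$, push $\mu$ forward by $x\mapsto\eta x$, and put $\tilde f_t(y)=\eta f_t(y/\eta)$ and $\tilde a_t(y)=\operatorname{diag}(a_t(y/\eta),1)$. For the rescaled measure $\tilde\mu$,
\[2\cE[\tilde a_t](\partial_t\tilde f_t,g)+\cE[\partial_t\tilde a_t](\tilde f_t,g)=8\int\partial_t\tilde f_t\;g\,d\tilde\mu,\]
so $\tilde f_t$ has residual $C_M\eta\Lambda$. By \eqref{eq:stab}, with $\eta=\varepsilon/(C_M\Lambda)$, the field $\nabla\tilde f_1=\nabla f_1(\cdot/\eta)$ is within $e^{-5M}\varepsilon/2$ of the gradient of the exact solution of \eqref{eq:main} for the rescaled data. After halving $\tilde f_0$, these data satisfy the hypotheses of Theorem~\ref{thm:general} with $C_M\Lambda/\eta^2$ in place of $\Lambda$. Apply that theorem, keep the first $d$ components, undo the scaling, and multiply by $J_1^{-\top}$.\qed

\end{document}
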